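\documentclass[a4paper,11pt]{article}
\usepackage[textheight=236mm,textwidth=156mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}
\usepackage{enumitem}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hsb}{hsb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hsbd}{\hsb_{\mathrm{D}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\setlist[enumerate]{label={\itshape(\roman*)},ref={(\roman*)}}

\begin{document}

\title{Redundant Inequalities Can Beat Every Diagonal Scaling\\ in the Hyperplane Separation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
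\maketitle

\begin{abstract}
The hyperplane separation bound on the extension complexity of a polytope depends on the slack matrix to which it is applied. Brugger (Oper.\ Res.\ Lett.\ 49, 2021) asked how the gain from adding redundant rows or columns compares with the gain from the best diagonal scaling. We determine the largest possible advantage of redundancy up to a logarithmic factor. For every sufficiently large $d$, there is a $d$-dimensional polytope for which redundant inequalities give a bound $\Omega(d/\log d)$ times larger than that of any rescaling of the rows and columns of its facet-vertex slack matrix. The ratio never exceeds $d+1$, even if redundant rows, redundant columns and scalings are combined. The construction is probabilistic.
\end{abstract}

%-------------------------------------------------------------------

\section{Introduction}\label{sec:intro}

An \emph{extended formulation} of a polytope $P$ is a linear system whose solution set projects onto $P$. The least number of inequalities in such a system is the \emph{extension complexity} $\xc(P)$. By a theorem of Yannakakis \cite{Yan}, it equals the nonnegative rank of any slack matrix of $P$. The superpolynomial lower bounds of Fiorini et al.\ \cite{FMP+} for correlation and TSP polytopes use only the zero pattern of such a matrix. For the perfect matching polytope the zero pattern is not enough. Rothvo{\ss} \cite{Rot} proves his exponential lower bound with the \emph{hyperplane separation bound}, a technique that he attributes to Fiorini.

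A polytope has many slack matrices, and Brugger \cite{Bru} observes that they give different hyperplane separation bounds. He shows that the canonical slack matrices of spanning tree polytopes and graphic zonotopes give only trivial bounds, and he examines two ways of modifying a matrix $S$ that preserve its nonnegative rank. The first is \emph{diagonal scaling}, which multiplies rows and columns by positive numbers. He proves that normalizing the rows and then the columns never weakens the bound. The second is \emph{redundancy}, which appends nonnegative combinations of rows or of columns. He proves that appending a row $wS$, with entries no larger than the largest entry of $S$, multiplies the bound by at most $\max\{1,\|w\|_1\}$. His paper ends by asking how redundancy compares with the best diagonal scaling.

Fawzi and Parrilo \cite{FPa} had met the same dependence on scaling for their nonnegative nuclear norm bound. Their later self-scaled bound \cite{FPb} is invariant under both operations and dominates the hyperplane separation bound; Baeckelant et al.\ \cite{BVG} compare the two numerically. The price of invariance is that one has to control all nonnegative rank-one matrices below $S$, rather than only combinatorial rectangles. These results do not tell a user of the hyperplane separation technique whether it suffices to rescale facets and vertices. We are not aware of an earlier example in which redundancy does better than the best scaling, by any factor.

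We show that it can do better by a factor that is almost linear in the dimension. For every sufficiently large $d$, Section~\ref{sec:lower} provides a $d$-dimensional polytope and a redundant linear description whose slack matrix outperforms \emph{all} diagonal scalings of the facet-vertex slack matrix by a factor of $\Omega(d/\log d)$ (Theorem~\ref{thm:lower}). This is optimal up to the logarithm. In Section~\ref{sec:upper} we prove that no combination of redundant rows, redundant columns and scalings gains more than a factor of $d+1$ over the best scaling (Theorem~\ref{thm:upper}). For completeness, we also record that there is no polynomial bound in the opposite direction: redundant inequalities cannot make up for the lack of column scaling.

The mechanism behind the example is that averaging many columns flattens large entries that occur rarely. The difficulty is that a scaling can usually avoid such entries too, because it can single out any submatrix. Moreover, the matrix must contain all facets and all vertices of a polytope, so we cannot simply prescribe its entries. We cut pairwise disjoint faces off a polytope with a small extended formulation, which keeps the new vertices under control. The cuts are chosen so that the parts of the slack matrix that avoid the large entries are much easier to decompose than the whole.

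Several ingredients have precedents. Hrube\v{s} \cite{Hru} studies how subtracting a small constant from a matrix affects its nonnegative rank. Our separating hyperplane is a low-degree truncation of a point evaluation, in the spirit of the dual witnesses of Sherstov \cite{She} and Chan et al.\ \cite{CLRS}. The large entries are placed by a random disperser, a notion that goes back to Sipser \cite{Sip}.

%-------------------------------------------------------------------

\section{Slack matrices and rectangle decompositions}\label{sec:prelim}

Let $P=\conv(X)$ be a polytope of dimension $d\ge1$, where $X$ is finite. Take a finite system of inequalities that describes $P$ within $\aff(P)$, each of them tight at some point of $P$. The matrix that lists the slack of every inequality (rows) at every point of $X$ (columns) is a \emph{slack matrix} of $P$. If there is exactly one row per facet and one column per vertex, we call it a \emph{facet-vertex slack matrix}. This matrix has rank $d+1$ and is unique up to permutations and row scaling. We write $\rk_+(S)$ for the least number of nonnegative rank-one matrices that sum to $S$.

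\begin{proposition}[\cite{Yan}]\label{prop:yan}
Every slack matrix $S$ of $P$ satisfies $\rk_+(S)=\xc(P)$.
\end{proposition}

A \emph{rectangle} is a 0/1 matrix of rank one. For a nonnegative matrix $S$, let
\[
 \nu(S):=\min\Big\{\sum_R w_R \colon\ w\ge0,\ \sum_R w_R R=S\Big\},
\]
where $R$ ranges over the rectangles with the same format as $S$. Let $\norm{S}$ be the largest entry of $S$. We use the hyperplane separation bound in its dual form \cite[Proposition~3]{Bru},
\[
 \hsb(S)=\nu(S)/\norm{S}\qquad(S\ne0).
\]
The next lemma collects the elementary properties of $\nu$. The symbol $\circ$ denotes the entrywise product.

\begin{lemma}\label{lem:basic}
Let $S$ and $S'$ be nonnegative matrices.
\begin{enumerate}
\item\label{it:sub} If they have the same format, then $\nu(S+S')\le\nu(S)+\nu(S')$ and $\nu(S\circ S')\le\nu(S)\nu(S')$.
\item\label{it:rank} $\nu(S)\le\norm{S}\rk_+(S)$.
\item\label{it:comb} If every column of $S'$ is a nonnegative combination of columns of $S$ with coefficient sum at most $\lambda$, then $\nu(S')\le\lambda\nu(S)$. The same holds for rows.
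\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{it:sub}, add or multiply optimal decompositions. Every vector with entries in $[0,1]$ is a convex combination of 0/1 vectors. Hence $\nu(W)\le\norm{W}$ for every nonnegative $W$ of rank at most one, which gives \ref{it:rank}. It also gives \ref{it:comb}, because the operation in question maps a rectangle to such a matrix $W$ with $\norm{W}\le\lambda$.
\end{proof}

In particular, $\nu$ does not increase when we pass to a submatrix. It does not change when rows or columns are repeated or when zero rows or columns are added. We use these facts without further mention.

The following is a form of the standard randomized protocol for non-equality; compare the computation for the matrix with zero diagonal and ones elsewhere in \cite{FPa}.

\begin{lemma}\label{lem:mask}
Let $\Phi$ be a 0/1 matrix with at most one zero in each column, and let $S\ge0$ have the same format. Then there are a row set $T$ and a column set $Y$ such that $\Phi$ has no zero in $T\times Y$ and
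\[
 \nu(\Phi\circ S)\le4\,\nu(S[T,Y]).
\]
In particular, $\nu(\Phi)\le4$, and $\nu(\Phi\circ S)\le4\norm{\Phi\circ S}$ if $S$ has rank at most one.
\end{lemma}
\begin{proof}
Let $T$ be a uniformly random set of rows, and let $Y$ consist of the columns that have no zero in $T$. Define $R_T$ to be zero outside $T\times Y$. On $T\times Y$, let it equal $1/2$ in the columns where $\Phi$ has no zero at all, and $1$ in the other columns. Then $\Ex R_T=\Phi/4$. By Lemma~\ref{lem:basic},
\[
 \nu(\Phi\circ S)\le4\,\Ex\,\nu(R_T\circ S)\le4\,\Ex\,\nu(S[T,Y]).
\]
The last two claims follow from Lemma~\ref{lem:basic}\ref{it:rank}, since $S[T,Y]$ is a submatrix of $\Phi\circ S$.
\end{proof}

%-------------------------------------------------------------------

\section{Comparing scalings with redundancy}\label{sec:upper}

The best bound that scaling alone can extract from a nonzero matrix $S\ge0$ is
\[
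 \hsbd(S):=\sup\{\hsb(D_1SD_2)\colon D_1,D_2\text{ positive diagonal matrices}\}.
\]
For a polytope $P$ with facet-vertex slack matrix $S$, we put $\hsbd(P):=\hsbd(S)$.

Any sequence of scalings and additions of redundant rows and columns turns $S$ into a matrix $ASB$ with $A,B\ge0$. By Farkas' lemma, every slack matrix of $P$ has this form. If only rows are combined, Carath\'eodory's theorem and Lemma~\ref{lem:basic}\ref{it:comb} show that the gain over $\hsbd(S)$ is at most $\rk(S)$. Applying this to rows and columns in turn gives $\rk(S)^2$. In fact, one factor suffices.

\begin{theorem}\label{thm:upper}
Let $A,S,B$ be nonnegative matrices with $ASB\ne0$. Then
\[
 \hsb(ASB)\le\rk(S)\,\hsbd(S).
\]
In particular, $\hsbd(S')\le(d+1)\hsbd(P)$ for every slack matrix $S'$ of a polytope $P$ of dimension $d\ge1$.
\end{theorem}
\begin{proof}
We may assume that $S$ has no zero row or column. Let $r:=\rk(S)$, and let $\mathcal K$ be the set of pairs of positive vectors $(\alpha,\beta)$ with $S\le\alpha\beta^T$ entrywise. This set is convex. For $(\alpha,\beta)\in\mathcal K$, the matrix $\diag(\alpha)^{-1}S\diag(\beta)^{-1}$ has entries at most one, so its $\nu$-value is at most $\hsbd(S)$. Lemma~\ref{lem:basic}\ref{it:comb} gives
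\[
 \nu(ASB)\le\norm{A\alpha}\,\norm{B^T\beta}\,\hsbd(S).
\]
By the inequality of arithmetic and geometric means, it remains to prove
\begin{equation}\label{eq:dominate}
 \inf_{(\alpha,\beta)\in\mathcal K}\big(\norm{A\alpha}+\norm{B^T\beta}\big)\le2\sqrt{r\norm{ASB}}.
\end{equation}
The left side is monotone in $A$ and $B$, and the right side is continuous. So we may assume that $A$ and $B$ are strictly positive. By the minimax theorem for a bilinear function on two convex sets, one of which is compact \cite{Sio}, the left side of \eqref{eq:dominate} equals
\[
 \sup_{\mu,\mu'}\ \inf_{(\alpha,\beta)\in\mathcal K}\big(\mu^TA\alpha+\beta^TB\mu'\big),
\]
where $\mu$ and $\mu'$ are probability vectors.

Fix $\mu,\mu'$ and put $a:=A^T\mu>0$ and $b:=B\mu'>0$. Let $\rho_i$ and $\rho'_j$ be the row and column sums of the matrix $(a_iS_{ij}b_j)$. Both families sum to $a^TSb\le\norm{ASB}$. The matrix with entries $a_iS_{ij}b_j/\sqrt{\rho_i\rho'_j}$ has rank $r$, and its spectral norm is at most one by the Cauchy--Schwarz inequality. Its singular value decomposition therefore writes its entries as $\langle f_i,f'_j\rangle$ with $\sum_i\|f_i\|_2^2\le r$ and $\sum_j\|f'_j\|_2^2\le r$. Set
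\[
 \alpha_i:=\sqrt{\rho_i}\,\|f_i\|_2/a_i,\qquad \beta_j:=\sqrt{\rho'_j}\,\|f'_j\|_2/b_j .
\]
By Cauchy--Schwarz again, $(\alpha,\beta)\in\mathcal K$, and both $a^T\alpha$ and $\beta^Tb$ are at most $\sqrt{r\norm{ASB}}$. This proves \eqref{eq:dominate}.
\end{proof}

The last paragraph of the proof is a relative of the known fact that the mutual information of a joint distribution is at most the logarithm of its rank (see, e.g., \cite{RV}).

The comparison in the opposite direction is elementary. Note that the columns of a slack matrix come from points of $P$ and so cannot be rescaled freely.

\begin{proposition}\label{prop:reverse}
For every polytope $P_0$ of dimension $d-1\ge1$, there is a $d$-dimensional polytope $P$ such that $\hsbd(P)\ge\hsbd(P_0)$, whereas $\hsb(S)\le d+2$ for every slack matrix $S$ of $P$.
\end{proposition}
\begin{proof}
Assume that $0\in P_0\subseteq\R^{d-1}$, and let $N$ be the number of vertices of $P_0$. For a full-dimensional simplex $\Delta\subseteq\R^{d-1}$ and $\varepsilon>0$, let $P$ be the convex hull of $F:=\varepsilon P_0\times\{0\}$ and $\Delta\times\{1\}$. As $F$ is a facet, a facet-vertex slack matrix of $P$ contains one of $P_0$. Scaling down the other rows and columns shows that $\hsbd(P)\ge\hsbd(P_0)$.

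The polytope $P$ contains a $d$-dimensional simplex that does not depend on $\varepsilon$. Thus, for small $\varepsilon$, every affine function with values in $[0,1]$ on $P$ varies by at most $1/N$ on $F$. Let $S$ be a slack matrix of $P$, say with $\norm{S}=1$. By Lemma~\ref{lem:basic}\ref{it:comb}, only its vertex columns matter. Those of $\Delta\times\{1\}$ contribute at most $d$ to $\nu(S)$. Those of $F$ form the sum of a matrix with constant rows and a nonnegative matrix with entries at most $1/N$, and so contribute at most $2$.
\end{proof}

With a perfect matching polytope as $P_0$, the resulting ratio is superpolynomial in $d$ by \cite{Rot}.

%-------------------------------------------------------------------

\section{The gain from redundant inequalities}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is nearly tight, even for slack matrices of polytopes and even if only rows are added.

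\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large $d$, some $d$-dimensional polytope $P^*$ has a slack matrix $S^*$, with one column per vertex, that satisfies
\[
 \hsb(S^*)\ge c\,\frac{d}{\log d}\,\hsbd(P^*).
\]
\end{theorem}

We shall work with redundant points and pass to the polar at the end. To see how such points can help, take a polytope with a slack matrix $S_0$, where $\norm{S_0}=1$, and form its product with a simplex on $q$ vertices. Every column of $S_0$ now occurs $q$ times. If the $q$ new rows are scaled to have entries $0$ and $q$, the bound drops to at most $\hsb(S_0)/q+q$. Averaging the $q$ copies of each column removes the large entries and restores the bound. Here, of course, scaling down the new rows does the same. In the construction below, the large entries lie in the same rows and columns that make $\nu$ large.

Throughout this section, $m$ is a sufficiently large integer and all implied constants are absolute. We set
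\[
 n_0:=2^{16}m,\qquad \delta:=2^{-18},\qquad q:=2^{\lfloor\delta m/3\rfloor}.
\]
Thus $m^2\le q$, $8q\le2^m$ and $2^{-\delta m}\le q^{-3}$. The dimension will be $O(mq)$ and the gain $\Omega(q)$. We write $t_+:=\max\{t,0\}$, and $\ind{\cdot}$ for the indicator of a condition.

\subsection{Disjoint faces of the cube}\label{sec:cube}

Two vectors $u,u'$ with entries in $\{0,\pm1\}$, possibly of different lengths, \emph{conflict} at a common position $b$ if $u_bu'_b=-1$. For $u\in\{0,\pm1\}^n$, let $F_u$ be the set of all $x\in\{\pm1\}^n$ that do not conflict with $u$. This is the vertex set of a face of the cube. A \emph{code of length $n$} is a nonempty set $U\subseteq\{0,\pm1\}^n$ in which any two distinct elements conflict at more than $m$ positions. For distinct $u,u'\in U$, points of $F_u$ and $F_{u'}$ then differ in more than $m$ coordinates. In particular, $|U|\le2^n$.

Consider the following function, which is affine in $x$:
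\[
 M(u,x):=\sum_{b\colon u_b\ne0}\frac{1-u_bx_b}{2b^2}.
\]
Let $M_{\le\ell}$ and $M_{>\ell}$ be the partial sums over $b\le\ell$ and $b>\ell$. For $x\in\{\pm1\}^n$, a conflict at position $b$ contributes $b^{-2}$. Hence each of these three quantities is either zero or lies in $[n^{-2},2]$, and $M(u,x)=0$ exactly when $x\in F_u$. The matrix $(\ind{u_bx_b=-1})_{u,x}$ is a sum of at most two rectangles, so
\begin{equation}\label{eq:easy}
 \nu\Big(\sum_b w_b\,\ind{u_bx_b=-1}\Big)\le4\qquad\text{whenever }0\le w_b\le b^{-2}.
\end{equation}
In particular, $\nu(M)\le4$. Subtracting a small constant can change this drastically. For $\eta>0$, let
\[
 G_{U,\eta}:=\big((M(u,x)-\eta)_+\big)_{u\in U,\ x\in\{\pm1\}^n}.
\]

We need the standard symmetrization and contraction inequalities \cite[Lemmas~26.2 and~26.9]{SB} in the following combined form. Let $\mathcal F$ be a finite set of real functions on a finite probability space, let $u,u^1,\dots,u^N$ be independent samples, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. If $\varphi\colon\R\to\R$ is $1$-Lipschitz, then
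\begin{equation}\label{eq:rademacher}
 \Ex\max_{f\in\mathcal F}\Big(\frac1N\sum_{j=1}^N\varphi(f(u^j))-\Ex\varphi(f(u))\Big)
 \le\frac2N\,\Ex\max_{f\in\mathcal F}\sum_{j=1}^N\sigma_jf(u^j).
\end{equation}

\begin{lemma}\label{lem:hard}
There is a code $U_0$ of length $n_0$ with $\nu(G_{U_0,2^{-m}})\ge2^{6m}$.
\end{lemma}
\begin{proof}
Write $n:=n_0$, $\eta:=2^{-m}\le n^{-2}$, $k:=16m$ and $N:=2^{15k}$. Since $n=2^{12}k$, the number $V$ of subsets of $[n]$ of size at most $k$ satisfies $V\le(en/k)^k\le2^{14k}$. Draw $u,u^1,\dots,u^N\in\{0,\pm1\}^n$ independently, with independent entries that equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Two samples conflict at a given position with probability $\frac18$. By the Chernoff bound, the probability that some two of $u^1,\dots,u^N$ have fewer than $n/16=256k$ conflicts is at most $N^2e^{-n/64}<\frac12$.

Let $\chi_I(x):=\prod_{b\in I}x_b$. Identify a function $f\colon\{\pm1\}^n\to\R$ with its multilinear extension $\sum_I\hat f(I)\chi_I$, and let $f^{\le k}$ be the part of degree at most $k$. Suppose that $f$ takes values in $\{0,1\}$ on $\{\pm1\}^n$. Then $f(u)\ge0$ and $\sum_I\hat f(I)^2\le1$. Since $\Ex\chi_I(u)\chi_J(u)=2^{-|I|}\ind{I=J}$, we get
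\[
 \Ex\big(-f^{\le k}(u)\big)_+\le\Ex\big|f(u)-f^{\le k}(u)\big|
 \le\Big(\sum_{|I|>k}2^{-|I|}\hat f(I)^2\Big)^{1/2}\le2^{-k/2}.
\]
Taking the maximum over all such $f$, the Cauchy--Schwarz inequality gives
\[
 \Ex\max_f\sum_j\sigma_jf^{\le k}(u^j)
 \le\Ex\Big(\sum_{|I|\le k}\Big(\sum_j\sigma_j\chi_I(u^j)\Big)^2\Big)^{1/2}\le\sqrt{VN}.
\]
By \eqref{eq:rademacher}, the random variable
\[
 Z:=\max_f\frac1N\sum_j\big(-f^{\le k}(u^j)\big)_+
\]
has expectation at most $2^{-k/2}+2\sqrt{V/N}\le3\cdot2^{-k/2}$. By Markov's inequality, we can fix an outcome in which $Z\le6\cdot2^{-k/2}$ and all pairs have at least $256k$ conflicts. Let $U_0:=\{u^1,\dots,u^N\}$.

For a matrix $K$ with rows $K_u\colon\{\pm1\}^n\to\R$, $u\in U_0$, define the linear functional
\[
 X(K):=-\frac1N\sum_{u\in U_0}K_u^{\le k}(u).
\]
Every rectangle $R$ satisfies $X(R)\le Z$. Now consider row $u$ of $G_{U_0,\eta}$. It equals
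\[
 M(u,\cdot)-\eta+\eta\,2^{-|J|}\sum_{I\subseteq J}\chi_I(u)\chi_I ,
\]
where $J$ is the support of $u$; the last term is $\eta$ times the indicator of $F_u$. The function $M(u,\cdot)$ is affine and vanishes at $u$. As $|J|>2k$, at most half of the subsets of $J$ have size at most $k$. So the truncation of this row has value at most $-\eta/2$ at $u$. It follows that
\[
 \eta/2\le X(G_{U_0,\eta})\le Z\,\nu(G_{U_0,\eta}),
\]
and hence $\nu(G_{U_0,\eta})\ge2^{7m}/12\ge2^{6m}$.
\end{proof}

We do not know the value of $\nu$ in Lemma~\ref{lem:hard} up to a constant factor, yet the proof of Theorem~\ref{thm:lower} can afford only constant losses. An extremal choice gets around this. It provides a code for which halving $\eta$ costs a constant factor, while small subcodes and subcodes compatible with a fixed prefix are much easier than the whole.

\begin{lemma}\label{lem:extremal}
There are a code $U$ of length $n$, where $m<n\le n_0$, and a number $0<\eta\le n^{-4}$ such that $g:=\nu(G_{U,\eta/2})$ has the following properties.
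\begin{enumerate}
\item\label{it:large} $2^{4m}\le g\le2|U|$.
\item\label{it:parts} Let $\ell,i\in\{0,\dots,m\}$ and $\xi\in\{\pm1\}^\ell$. If no element of $W\subseteq U$ conflicts with $\xi$, and $|W|\le6\cdot2^{-i}|U|$, then
\[
 \nu(G_{W,\eta})=O\big(2^{-\delta(\ell+i)}g\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma:=2\delta$, so that $\gamma n_0=m/2$. For a code $U$ of length $n\in[n_0]$ and a number $\theta\ge2^{-m}$, define
\[
 \Psi(U,\theta):=\nu(G_{U,\theta})\,\theta^{-1/\gamma}\,\big(2^n|U|\big)^{-\gamma}.
\]
By Lemma~\ref{lem:basic}\ref{it:rank}, $\nu(G_{U,\theta})\le2|U|\le2^{n_0+1}$, so $\Psi$ is bounded. Choose $(U,\theta)$ such that $\Psi(U,\theta)$ is at least half of the supremum, and put $\eta:=2\theta$. Since $(2^{n_0}|U_0|)^\gamma\le2^m$, comparison with $(U_0,2^{-m})$ yields
\[
 g\ge\tfrac12\,2^{5m}\,(2^m\theta)^{1/\gamma}.
\]
This proves \ref{it:large}. Hence $|U|\ge2$, and therefore $n>m$. Together with $g\le2^{n_0+1}$, the same inequality gives $2^m\theta\le2^{\gamma n_0}=2^{m/2}$. Thus $\eta\le2^{1-m/2}\le n^{-4}$.

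For \ref{it:parts}, we may assume $W\ne\emptyset$. On $W\times\{\pm1\}^n$ we have the identity
\begin{equation}\label{eq:split}
 G_{W,\eta}=(M_{\le\ell}-\eta)_+\;+\;\eta\,\ind{M_{\le\ell}>0}\circ\ind{M_{>\ell}>0}\;+\;(M_{>\ell}-\eta)_+ .
\end{equation}
The matrices $(M_{\le\ell}-\eta)_+$ and $\ind{M_{\le\ell}>0}$ have at most $2^\ell$ distinct columns. Any two elements of $W$ conflict at some position beyond $\ell$, so $\ind{M_{>\ell}>0}$ has at most one zero per column. By Lemmas~\ref{lem:basic} and~\ref{lem:mask}, the first two terms of \eqref{eq:split} have $\nu$-value $O(2^m)$.

Let a prime denote deletion of the first $\ell$ coordinates. Elements of $W$ do not conflict with each other at these positions, because none of them conflicts with $\xi$. Hence $W'$ is a code of length $n-\ell\ge1$ with $|W'|=|W|$. Put $\lambda:=(\ell+1)^2$. Since $\lambda\eta\le n^{-2}$,
\[
 (M_{>\ell}(u,x)-\eta)_+=\frac1\lambda\,G_{W',\lambda\eta}(u',x')
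 +\sum_{b>\ell}\Big(\frac1{b^2}-\frac1{\lambda(b-\ell)^2}\Big)\ind{u_bx_b=-1}.
\]
The coefficients in the sum are nonnegative because $b\le(\ell+1)(b-\ell)$, so \eqref{eq:easy} applies to it. Finally, $\Psi(W',\lambda\eta)\le2\Psi(U,\eta/2)$ means that
\[
 \nu(G_{W',\lambda\eta})\le2\,(2\lambda)^{1/\gamma}\big(2^{-\ell}|W|/|U|\big)^{\gamma}g
 =O\big((\ell+1)^{2/\gamma}\,2^{-2\delta(\ell+i)}g\big)=O\big(2^{-\delta(\ell+i)}g\big).
\]
By \ref{it:large}, this bound also absorbs the terms of size $O(2^m)$.
\end{proof}

We fix $U,n,\eta,g$ for the rest of the section. The support pattern of $G_{U,\eta/2}$ has at most one zero per column. So Lemma~\ref{lem:mask} provides $T\subseteq U$ and $Y\subseteq\{\pm1\}^n$ with
\begin{equation}\label{eq:TY}
 Y\cap F_u=\emptyset\quad(u\in T),\qquad \nu\big((M-\eta/2)[T,Y]\big)\ge g/4 .
\end{equation}

\subsection{The polytope}\label{sec:polytope}

We call $y=(x_1,\dots,x_m)$ the \emph{head} of $x\in\{\pm1\}^n$. Let $\Sigma:=[3m]\times\Z_q$. Given maps $c_1,\dots,c_{3m}\colon\{\pm1\}^m\to\Z_q$, put
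\[
 \Gamma(y,t):=\{(j,c_j(y)+t)\colon j\in[3m]\}\subseteq\Sigma\qquad(t\in\Z_q).
\]
For fixed $y$, these $q$ sets partition $\Sigma$. A large entry will arise when such a set contains one of the labels $h_i(u)$ assigned to a row in the next lemma.

\begin{lemma}\label{lem:hash}
There are maps $c_1,\dots,c_{3m}$ as above and $h_1,\dots,h_m\colon U\to\Sigma$ with the following properties.
\begin{enumerate}
\item\label{it:cols} Any $4q$ sets $\Gamma(y,t)$ with pairwise distinct heads $y$ cover at least half of $\Sigma$.
\item\label{it:rows} If $\Theta\subseteq\Sigma$ contains at least half of $\Sigma$ and $0\le i\le m$, then at most $6\cdot2^{-i}|U|$ elements $u\in U$ satisfy $h_1(u),\dots,h_i(u)\notin\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all values independently and uniformly. Fix $\Theta\subseteq\Sigma$ with $|\Theta|<|\Sigma|/2$. The probability that $\Gamma(y,t)\subseteq\Theta$ is the product of the densities of $\Theta$ in the sets $\{j\}\times\Z_q$, which is at most $2^{-3m}$. These events are independent for distinct heads. Hence \ref{it:cols} fails with probability at most
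\[
 2^{3mq}\,(2^mq)^{4q}\,2^{-12mq}\le2^{-mq}.
\]
For \ref{it:rows}, fix $\Theta$ and $i$, and let $s:=\lceil6\cdot2^{-i}|U|\rceil$. Then $s\ge2^{3m}$ by Lemma~\ref{lem:extremal}\ref{it:large}. The probability that there are $s$ such elements is at most $\binom{|U|}{s}2^{-is}\le(e/6)^s\le2^{-s}$. There are at most $(m+1)2^{3mq}$ pairs $(\Theta,i)$, so the total failure probability is less than one.
\end{proof}

For $b\in[m]$, let $q_b$ be the power of two with $q/(2b^2)<q_b\le q/b^2$. It is an integer dividing $q$, and $q_1=q$. Let $\pi_b\colon\Sigma\to\Sigma_b:=[3m]\times\Z_{q_b}$ reduce the second component modulo $q_b$. For $x\in\{\pm1\}^n$ with head $y$ and for $t\in\Z_q$, define the point $v(x,t):=(x,z)$ by
\[
 z_{b,\sigma,\omega}:=\ind{x_b=\sigma\text{ and }\omega\in\pi_b(\Gamma(y,t))}
 \qquad(b\in[m],\ \sigma=\pm1,\ \omega\in\Sigma_b).
\]
There are $6m\sum_bq_b\le12mq$ coordinates $z_{b,\sigma,\omega}$. Let $Q$ be the convex hull of the points $v(x,t)$. They are distinct vertices of a box, so they are exactly the vertices of $Q$. Since $z$ depends only on $(y,t)$, the polytope $Q$ is the product of a polytope with $q2^m$ vertices and the cube $[-1,1]^{n-m}$. Therefore
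\begin{equation}\label{eq:Q}
 \dim Q\le13mq,\qquad \xc(Q)\le q2^m+2n=O(g/q),
\end{equation}
and the $x$-parts of adjacent vertices of $Q$ differ in at most $m$ coordinates.

Let $\kappa_i:=i^{-2}/\sum_{j=1}^mj^{-2}$ for $i\in[m]$. These numbers sum to one, and $\kappa_i\ge1/(2i^2)$. For $u\in T$, define the affine functions
\[
 E_u(x,z):=\sum_{b\le m\colon u_b\ne0}\frac{q_b}{b^2}\sum_{i=1}^m\kappa_i\,z_{b,\,-u_b,\,\pi_b(h_i(u))},
 \qquad
 L_u(x,z):=M(u,x)-\eta+E_u(x,z).
\]
Our polytope is
\[
 P:=\{p\in Q\colon L_u(p)\ge0\text{ for all }u\in T\}.
\]

The function $E_u$ is nonnegative on $Q$ and vanishes at $v(x,t)$ if $x\in F_u$. Consequently,
\begin{equation}\label{eq:values}
 L_u(v(x,t))=-\eta\ \text{ if }x\in F_u,\qquad
 L_u(v(x,t))\ge\frac1{2n^2}>\eta\ \text{ otherwise.}
\end{equation}
Let $p_0$ be the average of the vertices of $Q$. Averaging over $t$ alone gives the points
\[
 \bar v(x):=\frac1q\sum_{t\in\Z_q}v(x,t),
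\]
whose $z$-coordinates are $(1+\sigma x_b)/(2q_b)$. In particular, $\bar v(x)$ is affine in $x$, and
\begin{equation}\label{eq:average}
 L_u(\bar v(x))=M(u,x)+M_{\le m}(u,x)-\eta,\qquad p_0=\tfrac12\big(\bar v(x)+\bar v(-x)\big).
\end{equation}
Every $u\in U$ is nonzero, so \eqref{eq:average} implies
\begin{equation}\label{eq:center}
 \eta\le\frac1{2n^2}-\eta\le L_u(p_0)\le2 .
\end{equation}
Thus $\dim P=\dim Q$, and $p_0$ lies in the relative interior of $P$. A vertex $v(x,t)$ with $x\in F_u$ violates $L_u\ge0$ and no other constraint. So every $u\in T$ gives a facet of $P$, and the remaining facets of $P$ are defined by facet inequalities of $Q$.

The next lemma describes the new facets at all vertices of $P$. Let $S^+$ be the matrix with rows $u\in T$ and columns $v=v(x,t)$ given by
\begin{equation}\label{eq:Splus}
 S^+(u,v):=L_u(v)_+=G_{T,\eta}(u,x)+E_u(v).
\end{equation}

\begin{lemma}\label{lem:vertices}
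At every vertex $p$ of $P$, at most one of the functions $L_u$ vanishes. Moreover, $p$ is a convex combination $\sum_v\lambda_{vp}v$ of at most two vertices of $Q$ such that
\[
 L_u(p)=\ind{L_u(p)>0}\sum_vS^+(u,v)\,\lambda_{vp}\qquad\text{for all }u\in T.
\]
\end{lemma}
\begin{proof}
The sets $F_u$ are disjoint, so \eqref{eq:values} gives $L_u+L_{u'}>0$ on $Q$ for $u\ne u'$. This proves the first claim. If no $L_u$ vanishes at $p$, then $p$ is a vertex of $Q$ and the formula is clear.

Suppose that $L_{u'}(p)=0$. As only one new constraint is tight, the smallest face of $Q$ containing $p$ has dimension at most one. By \eqref{eq:values}, this face is an edge, and the $x$-part of one endpoint lies in $F_{u'}$. The $x$-part of the other endpoint differs from it in at most $m$ coordinates. Since $U$ is a code, neither lies in $F_u$ for any $u\ne u'$. Hence $L_u$ agrees with $S^+(u,\cdot)$ at both endpoints for $u\ne u'$. For $u=u'$, both sides of the formula vanish.
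\end{proof}

\subsection{Diagonal scalings}\label{sec:scalings}

\begin{lemma}\label{lem:scalings}
$\hsbd(P)=O(g/q)$.
\end{lemma}
\begin{proof}
Take any positive diagonal scaling of a facet-vertex slack matrix of $P$ with largest entry one. We have to show that its $\nu$-value is $O(g/q)$. The rows that come from facets of $Q$ form a matrix of nonnegative rank at most $\xc(Q)$, by Proposition~\ref{prop:yan}. By Lemma~\ref{lem:basic}\ref{it:rank} and \eqref{eq:Q}, they contribute $O(g/q)$. The other rows have entries $a_uL_u(p)e_p\le1$, with scaling factors $a_u,e_p>0$.

\medskip\noindent\emph{Step 1: Passing to the vertices of $Q$.}
Let $\Phi(u,p):=\ind{L_u(p)>0}$. For a matrix $K$ indexed like $S^+$, put
\[
 \widetilde K(u,p):=\Phi(u,p)\,a_u\sum_vK(u,v)\,\lambda_{vp}\,e_p .
\]
The map $K\mapsto\widetilde K$ is linear and monotone. By Lemma~\ref{lem:vertices}, it sends $S^+$ to the matrix we want to bound, and $\Phi$ has at most one zero per column. Let $\hat e_v:=\max_p\lambda_{vp}e_p$. We claim that, for $0\le K\le S^+$,
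\begin{align}
 \nu(\widetilde K)&\le8n^2\,\nu(K),\label{eq:crude}\\
 \nu(\widetilde K)&\le8\,\big(\max_ua_u\big)\big(\max_v\hat e_v\big)\,\nu(K),\label{eq:fine}
\end{align}
where the maxima are taken over the nonzero rows and columns of $K$ (and are zero if $K=0$).

Every rectangle $R$ used in a decomposition of $K$ lies in the support of $S^+$. So $R\le2n^2S^+$ by \eqref{eq:values}, and $\norm{\widetilde R}\le2n^2$. As $\widetilde R$ is the entrywise product of $\Phi$ with a nonnegative matrix of rank at most one, Lemma~\ref{lem:mask} gives $\nu(\widetilde R)\le8n^2$. This proves \eqref{eq:crude}. Inequality \eqref{eq:fine} follows from Lemma~\ref{lem:basic}, since $\nu(\Phi)\le4$ and each $p$ has at most two nonzero coefficients $\lambda_{vp}$.

Finally, fix $v$ and consider a column $p$ at which $\hat e_v$ is attained. Its entries are at most one, so
\begin{equation}\label{eq:exception}
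 a_u\,S^+(u,v)\,\hat e_v\le1\qquad\text{for all but at most one }u\in T.
\end{equation}

\medskip\noindent\emph{Step 2: Large entries force small row factors.}
For each head $y$, choose a vertex $v_y=v(x_y,t_y)$ that maximizes $\hat e_v$ among the vertices with head $y$. Let $H$ consist of $8q$ heads with the largest values $\hat e_{v_y}$, and let $\tau$ be the smallest of these $8q$ values. Then $\hat e_v\le\tau$ whenever the head of $v$ is not in $H$. Call $u\in T$ \emph{exceptional} if the inequality in \eqref{eq:exception} fails for some $v=v_y$ with $y\in H$. There are at most $8q$ exceptional rows.

For $b\in[m]$, choose a sign $\xi_b$ such that $H_b:=\{y\in H\colon y_b=\xi_b\}$ has at least $4q$ elements. By Lemma~\ref{lem:hash}\ref{it:cols}, the set
\[
 \Theta_b:=\bigcup_{y\in H_b}\Gamma(y,t_y)
\]
contains at least half of $\Sigma$. For $b,i\in[m]$, let $W_{b,i}$ be the set of non-exceptional $u\in T$ such that $b$ is the first position at which $u$ conflicts with $\xi=(\xi_1,\dots,\xi_m)$, and $i$ is the first index with $h_i(u)\in\Theta_b$. These sets are pairwise disjoint.

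Let $u\in W_{b,i}$. Some $y\in H_b$ satisfies $h_i(u)\in\Gamma(y,t_y)$, and $y_b=\xi_b=-u_b$. So the coordinate $z_{b,-u_b,\pi_b(h_i(u))}$ of $v_y$ equals one, and
\[
 S^+(u,v_y)\ge E_u(v_y)\ge\frac{q_b\kappa_i}{b^2}\ge\frac{q}{4b^4i^2}.
\]
Since $u$ is not exceptional and $\hat e_{v_y}\ge\tau$, we conclude that
\begin{equation}\label{eq:rowfactor}
 a_u\tau\le4b^4i^2/q\qquad(u\in W_{b,i}).
\end{equation}

Let $K_{b,i}(u,v(x,t))$ equal $G_{T,\eta}(u,x)$ if $u\in W_{b,i}$ and the head of $x$ is not in $H$, and zero otherwise. No element of $W_{b,i}$ conflicts with $(\xi_1,\dots,\xi_{b-1})$, and $|W_{b,i}|\le6\cdot2^{-(i-1)}|U|$ by Lemma~\ref{lem:hash}\ref{it:rows}. Thus $\nu(K_{b,i})=O(2^{-\delta(b+i)}g)$ by Lemma~\ref{lem:extremal}\ref{it:parts}. With \eqref{eq:fine} and \eqref{eq:rowfactor}, we obtain
\begin{equation}\label{eq:main}
 \sum_{b,i}\nu(\widetilde K_{b,i})=O\Big(\frac gq\sum_{b,i\ge1}b^4i^2\,2^{-\delta(b+i)}\Big)=O(g/q).
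\end{equation}

\medskip\noindent\emph{Step 3: The remainder.}
Let $K_0:=S^+-\sum_{b,i}K_{b,i}$. By \eqref{eq:Splus}, $K_0$ is the sum of the matrix $(E_u(v))$ and of zero-padded submatrices of the following parts of $G_{T,\eta}$, with repeated columns.
\begin{itemize}
\item For each $y\in H$, the columns with head $y$. The rows that do not conflict with $y$ contribute $O(2^{-\delta m}g)=O(g/q^3)$, by Lemma~\ref{lem:extremal}\ref{it:parts} with $(\ell,i)=(m,0)$. In the other rows, the entries are $(M_{\le m}-\eta)+M_{>m}$, and the first summand is nonnegative and depends only on the row. By \eqref{eq:easy}, these rows contribute at most $6$.
\item The rows that do not conflict with $\xi$. They contribute $O(g/q^3)$ in the same way.
\item For each $b\in[m]$, the rows with $h_1(u),\dots,h_m(u)\notin\Theta_b$. They contribute $O(g/q^3)$, by Lemma~\ref{lem:hash}\ref{it:rows} and Lemma~\ref{lem:extremal}\ref{it:parts} with $(\ell,i)=(0,m)$.
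\item The exceptional rows. They contribute at most $16q$.
\end{itemize}
The matrix $(E_u(v))$ has entries at most $2q$ and nonnegative rank at most $12mq$. Altogether,
\[
 \nu(K_0)=O\big((q+m)\,g/q^3+mq^2\big)=O(g/q^2).
\]
Since $n^2=O(m^2)=O(q)$, inequality \eqref{eq:crude} gives $\nu(\widetilde K_0)=O(g/q)$. Adding \eqref{eq:main} completes the proof.
\end{proof}

\subsection{Redundant inequalities}\label{sec:redundant}

At the averaged points $\bar v(x)$, the large entries have disappeared. Polarity turns these points into redundant inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P^\circ$ be the polar of $P$ with respect to $p_0$. We view it as the set of affine functions $\phi$ on $\aff(P)$ that are nonnegative on $P$ and satisfy $\phi(p_0)=1$. Its vertices are the functions $L/L(p_0)$, where $L\ge0$ defines a facet of $P$. Each $p\in P$ gives a valid inequality $\phi(p)\ge0$ for $P^\circ$, and the vertices of $P$ give its facets. Up to scaling, the facet-vertex slack matrices of $P$ and $P^\circ$ are transposes of each other. So $\hsbd(P^\circ)=O(g/q)$ by Lemma~\ref{lem:scalings}.

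By \eqref{eq:TY} and \eqref{eq:average}, $\bar v(x)\in P$ for all $x\in Y$. Let $C$ be the nonnegative matrix with entries $\phi(\bar v(x))$, where the rows are indexed by $x\in Y$ and the columns by the vertices $\phi$ of $P^\circ$. Every such $\phi$ is at least $-1$ on $Q$. This is clear if $\phi$ comes from a facet of $Q$, and it follows from \eqref{eq:values} and \eqref{eq:center} otherwise. Hence
\[
 \phi(\bar v(x))=2-\phi(\bar v(-x))\le3,
\]
that is, $\norm{C}\le3$. On $T\times Y$, equation \eqref{eq:average} reads
\[
 2\,\big(M(u,x)-\eta/2\big)=L_u(\bar v(x))+M_{>m}(u,x).
\]
By \eqref{eq:TY} and \eqref{eq:easy}, the matrix $(L_u(\bar v(x)))_{u\in T,\,x\in Y}$ has $\nu$-value at least $g/2-4$. As $L_u(p_0)\le2$, Lemma~\ref{lem:basic}\ref{it:comb} gives $\nu(C)\ge g/4-2$.

Tighten each inequality $\phi(\bar v(x))\ge0$ until it touches $P^\circ$. This subtracts from each row of $C$ its minimum, and so lowers $\nu$ by at most $3$. Append the resulting rows to a facet-vertex slack matrix of $P^\circ$ with largest entry one. We obtain a slack matrix $S^\circ$ of $P^\circ$ with
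\[
 \norm{S^\circ}\le3,\qquad\nu(S^\circ)\ge g/4-5 .
\]

It remains to adjust the dimension. Given a large $d$, take the largest $m$ with $13mq\le d$. Then $m=\Theta(\log d)$ and $q=\Theta(d/\log d)$, and $\dim P^\circ\le d$ by \eqref{eq:Q}. Let $P^*$ be the $d$-dimensional iterated pyramid over $P^\circ$. Passing to a pyramid turns a slack matrix $S$ into $\left(\begin{smallmatrix}S&0\\0&1\end{smallmatrix}\right)$ and increases $\hsbd$ by at most one. Let $S^*$ be the slack matrix of $P^*$ that arises from $S^\circ$ in this way. Since $g\ge2^{4m}$, we have
\[
 \hsb(S^*)\ge\frac{g/4-5}{3}\ge\frac g{13},\qquad
 \hsbd(P^*)\le\hsbd(P^\circ)+d=O(g/q).
\]
The ratio is $\Omega(q)=\Omega(d/\log d)$.
\end{proof}

%-------------------------------------------------------------------

\section{Concluding remarks}

For $d$-dimensional polytopes, the largest factor by which redundancy can improve on the best diagonal scaling lies between $\Omega(d/\log d)$ and $d+1$. If one only asks whether the hyperplane separation technique can prove a bound that is superpolynomial in $d$, it therefore suffices to rescale the facet-vertex slack matrix. If the degree of a polynomial bound matters, this is no longer so. An upper bound for all scalings can miss almost a full factor of the dimension.

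We do not know whether the logarithm is necessary. It enters the construction at one place. A scaling may pick any of the $q$ copies $v(x,t)$ of a point $x$, and Lemma~\ref{lem:hash}\ref{it:cols} uses $\Theta(\log q)$ blocks of $q$ labels to deal with all these choices at once.

Our polytopes are not explicit, and we have made no attempt to obtain reasonable constants. It would be interesting to know whether a polynomial gain occurs for a natural family of 0/1 polytopes.

%-------------------------------------------------------------------

\begin{thebibliography}{99}
\small

\bibitem{BVG}
T.~Baeckelant, A.~Vandaele, N.~Gillis.
Computing lower bounds on the nonnegative rank via non-convex optimization solvers.
arXiv:2605.14058 (2026)

\bibitem{Bru}
M.~Brugger.
Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes.
\emph{Oper. Res. Lett.} \textbf{49} (2021). arXiv:1911.01541

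\bibitem{CLRS}
S.~O.~Chan, J.~R.~Lee, P.~Raghavendra, D.~Steurer.
Approximate constraint satisfaction requires large LP relaxations.
\emph{J. ACM} \textbf{63.4}, 34 (2016)

\bibitem{FPa}
H.~Fawzi, P.~A.~Parrilo.
Lower bounds on nonnegative rank via nonnegative nuclear norms.
\emph{Math. Prog.} \textbf{153}, 41--66 (2015)

\bibitem{FPb}
H.~Fawzi, P.~A.~Parrilo.
Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank.
\emph{Math. Prog.} \textbf{158}, 417--465 (2016)

\bibitem{FMP+}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary, R.~de~Wolf.
Exponential lower bounds for polytopes in combinatorial optimization.
\emph{J. ACM} \textbf{62.2}, 17 (2015)

\bibitem{Hru}
P.~Hrube\v{s}.
On $\epsilon$-sensitive monotone computations.
\emph{Comput. Complexity} \textbf{29}, 6 (2020)

\bibitem{RV}
A.~Riazanov, M.~Vyalyi.
Exploring the bounds on the positive semidefinite rank.
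arXiv:1704.06507 (2017)

\bibitem{Rot}
T.~Rothvo{\ss}.
The matching polytope has exponential extension complexity.
\emph{J. ACM} \textbf{64.6}, 41 (2017)

\bibitem{SB}
S.~Shalev-Shwartz, S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press (2014)

\bibitem{She}
A.~A.~Sherstov.
The pattern matrix method.
\emph{SIAM J. Comput.} \textbf{40.6}, 1969--2000 (2011)

\bibitem{Sio}
M.~Sion.
On general minimax theorems.
\emph{Pacific J. Math.} \textbf{8.1}, 171--176 (1958)

\bibitem{Sip}
M.~Sipser.
Expanders, randomness, or time versus space.
\emph{J. Comput. System Sci.} \textbf{36.3}, 379--383 (1988)

\bibitem{Yan}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. System Sci.} \textbf{43.3}, 441--466 (1991)

\end{thebibliography}

\end{document}
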